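# The Price of Certainty in Batch Decisions with Partial Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator buys partial evidence about a batch of $N$ items and must be right, on every batch, with probability at least $1-\delta$. We determine to first order the tightest bound on the batch total that a given budget can buy. One formula covers sparse sampling, nearly complete audits and exact certificates. Querying the items independently attains it, and a strong converse shows that no adaptive evaluator improves on it. Every item may have its own query tree, fees and law, and the constants are absolute. The result is sharp whenever $\log(1/\delta)$, the budget and the optimal gap dominate $\log\log N$. For a critical threshold on identically distributed items, we also find the optimal expected saving with its leading constant. Its order is $\sqrt N+N/\log(1/\delta)$, and it can be attained without knowing the response law. Exact evaluation matches this saving precisely when $\log(1/\delta)/\sqrt N\to\infty$.

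## 1 Introduction

A release gate, an election audit and a benchmark claim all ask whether the total score of a fixed batch clears a threshold. Evidence costs money and comes in grades: a proxy's guess, a test prefix, a complete evaluation. Anonymous (2027) priced this evidence for an evaluator that may never err. Near a critical threshold, such an evaluator saves order $\sqrt N$ out of a full fee of order $N$.

Most evaluators are allowed a small error probability $\delta$. They may leave a result unread because a random audit would probably have exposed a bad batch. This changes which queries are worth buying. Variance calculations guide that choice in statistical evaluation, and logical certificates guide it at $\delta=0$. We ask: *what is the most that any adaptive evaluator can establish about a finite batch, given its budget and its error allowance?* As in the exact theory, a response model serves only to measure efficiency. The error guarantee must hold on every batch.

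Our first result answers this question for arbitrary independent items. Each local query policy receives an exposure that depends on one shared parameter, a temperature. At temperature zero it is the exposure of Anonymous (2027). At high temperature it behaves like an estimator's variance. The best achievable gap is the least total exposure plus the temperature times $\log(1/\delta)$. The main work is the converse, which allows every interleaving of queries and every rule for forming the answer.

Our second result measures what exactness costs. At a critical threshold, permitting error $1/N$ raises the optimal saving from order $\sqrt N$ to order $N/\log N$. We compute the leading constant throughout the transition, which occurs at $\delta=e^{-\Theta(\sqrt N)}$.

## 2 Related work

**Exact evaluation.** Salloum and Breuer (1984) gave an optimal rule for $k$-out-of-$n$ testing. Score classification has constant-factor approximations (Plank and Schewior, 2024). The closest work is Anonymous (2027). We take from it the local query model, the product structure of stopped records, the fee identity and the ratio of gain to exposure. Its results concern $\delta=0$. There, under library and supply conditions, its remainders are finer than ours.

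**Confidence bounds for a finite batch.** Betting methods give valid bounds under sampling without replacement and underlie risk-limiting audits (Waudby-Smith and Ramdas, 2020; Stark, 2023). Shekhar and Ramdas (2023; 2026) characterize optimal widths through rate functions, up to constant factors, for independent sampling and for uniform sampling without replacement. In those lower bounds the sampling design is fixed and each sampled item is read completely. We optimize over adaptive designs with partial observations and obtain matching leading terms.

**Choosing which evidence to buy.** Godambe and Joshi (1965) bound the model-averaged variance of design-unbiased estimators. Zrnic and Candès (2024) and Angelopoulos et al. (2025) choose labelling rates to minimize variance when predictions are available. Sequential design gives sharp costs as $\delta\to0$ when observations can be repeated indefinitely (Chernoff, 1959; Garivier and Kaufmann, 2016). Zhou et al. (2026) obtain such a result for a class of betting tests that draw prompts with replacement. Here the items can be exhausted, no two need be alike, and the bounds hold jointly in $N$ and $\delta$.

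**Proof ingredients.** Our local duality is the optimality condition for log-optimal portfolios and e-values (Cover and Thomas, 2006; Grünwald et al., 2024). Exponential moments are a standard route to strong converses, including adaptive ones (Arimoto, 1973; Hayashi, 2009). Moving through a family of tilted alternatives follows the spirit of sphere-packing proofs (Shannon et al., 1967; Nakiboğlu, 2019).

## 3 Problem setup

**Items and queries.** Item $g$ has a hidden pattern $\omega_g$ in a finite set $\Omega_g$ and a contribution $X_g(\omega_g)\in[0,1]$. The batch total is $K=\sum_{g=1}^N X_g$. Each item has a known finite tree of legal queries, whose responses are determined by its pattern.

A history $h$ lists the queries and responses on one item. We write $\omega\in h$ when $\omega$ is compatible with $h$. Query fees are nonnegative, and units are chosen so that the total fee $c_g(h)$ of any history is at most one. A *local policy* $\pi$ is a distribution over the finitely many deterministic ways to query one item. It may stop anywhere, including before its first query.

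**Evaluators and their guarantee.** An evaluator interleaves legal queries on all items, using past responses and private coins. It pays $\mathrm{Fee}=\sum_g c_g(h_g)$ and reports a number $Y$. It is *$\delta$-sound* if

$$\Pr(Y>K\mid\omega_1,\dots,\omega_N)\le\delta\qquad\text{for every batch}.\tag{1}$$

Only the coins are random in (1). The *gap* is $K-Y$. Put $L=\log(1/\delta)\in(0,\infty]$, with the convention $0\cdot\infty=0$. Upper bounds on $K$ follow by replacing $X_g$ with $1-X_g$.

**The response model.** Efficiency is measured under $P=\bigotimes_g\nu_g$, where each $\nu_g$ is positive on $\Omega_g$. Unmarked probabilities and expectations use this law and the coins. We omit $g$ when one item is fixed.

## 4 Pricing unread evidence under an error allowance

An exact evaluator credits a history with its smallest compatible contribution $l(h)$. A randomized evaluator can credit more, provided that no pattern is overcredited too often. For $\tau>0$, call a real score $s(h)$ *$\tau$-safe* for $\pi$ if

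$$\mathbb E_\pi\big[e^{(s(h)-X(\omega))/\tau}\mid\omega\big]\le1\qquad\text{for every }\omega.\tag{2}$$

Call it $0$-safe if $s\le X$ always. Safety does not involve $\nu$. The *exposure at temperature $\tau$* is

$$B_\tau(\pi)=\inf\{\mathbb E_\pi[X-s(h)]:s\text{ is }\tau\text{-safe for }\pi\}.\tag{3}$$

By Jensen's inequality, a safe score has $\mathbb E_\pi[X-s\mid\omega]\ge0$ and remains safe at higher temperatures. Therefore

$$0\le B_\tau(\pi)\le B_0(\pi)=\mathbb E_\pi[X-l(h)]\le1.$$

A score may also use the policy's coins. Given $h$, those coins are independent of the pattern, so averaging over them preserves safety and the mean. It follows that $B_\tau$ is convex in $\pi$.

Suppose we run policies $\pi_g$ independently with $\tau$-safe scores. Markov's inequality shows that $Y=\sum_g s_g(h_g)-\tau L$ is $\delta$-sound. With expected fee at most $C$, the least expected gap of this construction is

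$$W(C)=\inf\Big\{\sum_gB_{g,\tau}(\pi_g)+\tau L:\ \tau\ge0,\ \ \sum_g\mathbb E_{\pi_g}c_g\le C\Big\}.\tag{4}$$

For fixed $\tau$, this is a convex program. Write $\Pr_\pi(h\mid\omega)=p(h)\mathbf 1\{\omega\in h\}$. In the variables $p(h)$ and $p(h)s(h)$, the objective and fee are linear and (2) is convex.

## 5 From local exposures to the optimal batch bound

The construction behind (4) never uses one item's responses to query another. It also combines the evidence by a plain sum. Neither restriction costs anything to first order.

**Theorem 1 (Optimal gap at a given budget).** *There is an absolute constant $A$ with the following property. Take any batch model, $\delta\in[0,1)$, $C>0$ and $\varepsilon\in(0,1)$. Put*

$$W=W(C),\qquad\Lambda=\min\{L,C,W\},\qquad\xi=A\log(2N)\,e^{-\varepsilon^5\Lambda/A}.$$

*(a) Some $\delta$-sound evaluator that queries the items independently satisfies*

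$$\Pr\big(\mathrm{Fee}\le(1+\varepsilon)C,\ \ K-Y\le(1+\varepsilon)W\big)\ge1-\xi.$$

*(b) Every $\delta$-sound evaluator satisfies*

$$\Pr\big(\mathrm{Fee}\le(1-\varepsilon)C,\ \ K-Y\le(1-\varepsilon)W\big)\le\xi.$$

The theorem needs no repeated types, no bound on the query trees and no floor on pattern probabilities. The budget may be a vanishing fraction of the full fee or comparable to it.

The statement applies directly to threshold decisions. Accepting when $Y\ge k$ certifies batches with margin $K-k\ge(1+\varepsilon)W$, outside an event of probability $\xi$. Conversely, take any rule that falsely accepts each batch with probability at most $\delta$. Reporting $Y=k$ on acceptance and $Y=0$ otherwise makes it sound. Part (b) then shows that it almost never accepts a margin below $(1-\varepsilon)W$ within fee $(1-\varepsilon)C$.

The obstacle in (b) is that convex duality is available only at a fixed temperature. An adaptive evaluator can behave like a sampler on some runs and like an exact certifier on others. For each temperature on a grid, we construct one alternative law per item that works against all local policies at once. Each alternative explains the observed record by a lower total, at some cost in likelihood. After seeing the record, we mix two adjacent alternatives item by item to bring that cost just below $L$. For fixed $\varepsilon$, only $O(\log N)$ mixtures are ever needed, so soundness can be applied to all of them together. Appendices B and C give the proof.

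The same formula is optimal batch by batch when no model is supplied.

**Corollary 1 (Fixed batches).** *Let all items share a fixed interface in which some policy reveals the pattern. Take deterministic batches with $N\to\infty$ whose pattern frequencies $\nu_N$ are bounded away from zero. Compute $W$ from $\nu_N$, and suppose $\Lambda/\log N\to\infty$.*

*A $\delta$-sound evaluator that is not told $\nu_N$ has fee at most $(1+o(1))C$ and gap at most $(1+o(1))W$ with probability $1-o(1)$. For fixed $\varepsilon>0$, every $\delta$-sound evaluator, even one designed for $\nu_N$, has probability $o(1)$ of the event in (b) on a uniform shuffle of the batch.*

## 6 The cost of a critical decision

Near a critical threshold almost every item must be evaluated. The quantity of interest is then the saving, which requires finer accounting than a relative error in the fee.

Fix one interface and one positive law $\nu$ for all items. Assume that every history can be continued until $X$ is determined, and that some policy reveals the pattern. Let $v$ be the least expected fee for determining $X$, and assume $v>0$. An evaluator is *$\delta$-correct* if, on every batch, it outputs $\mathbf 1\{K\ge k\}$ with probability at least $1-\delta$. Let $C_N^*(\delta)$ be the infimum of its expected fee.

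The gain of a local policy is $G_\pi=v-\mathbb E_\pi c$. Define

$$\rho_+(\tau)=\sup_{G_\pi>0}\frac{G_\pi}{B_\tau(\pi)},\qquad F_+(x)=\sup_{\tau\ge0}\rho_+(\tau)(x-\tau L)\quad(x\ge0).$$

Define $\rho_-$ and $F_-$ in the same way from $1-X$. Thus $F_\pm(x)$ spends part of a margin $x$ on confidence and converts the rest into saved fees. The predicted saving is

$$S_N=\mathbb E\big[F_+((K-k)_+)+F_-((k-K)_+)\big].$$

The prices $\rho_\pm(0)$ are those of exact evaluation. At the other extreme is the price of variance,

$$\rho_{\rm var}=\sup\Big\{\frac{G_\pi}{\mathbb E_\pi(s-X)^2}:\ G_\pi>0,\ \ \mathbb E_\pi[s\mid\omega]=X(\omega)\text{ for all }\omega\Big\}.$$

**Theorem 2 (Optimal saving).** *Suppose $k=N\mathbb EX+O(\sqrt N)$ and $L/\log\log N\to\infty$, with $L=\infty$ allowed. Then*

$$Nv-C_N^*(\delta)=(1+o(1))S_N,\qquad S_N=\Theta\big(\sqrt N+N/L\big).$$

*An evaluator given only the interface, $N$, $k$ and $\delta$ attains this saving. Moreover,*

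$$S_N\sim\begin{cases}\rho_{\rm var}\,\mathbb E(K-k)^2/(2L),&L/\sqrt N\to0,\\[2pt]\rho_+(0)\,\mathbb E(K-k)_++\rho_-(0)\,\mathbb E(k-K)_+,&L/\sqrt N\to\infty.\end{cases}\tag{5}$$

*The ratio of the optimal saving to the optimal exact saving tends to one if and only if $L/\sqrt N\to\infty$.*

The learner needs no supplied full-evaluation routine. It estimates the law from a small pilot, evaluates most items, and spends the observed margin on the rest. Its estimates affect only its fee, because safety is independent of the law. Appendix D gives the proof.

## 7 What the prices show

Consider the running example of Anonymous (2027). A fair bit $X$ costs $c_X$. A hint that flips it independently with probability $e<1/2$ costs $c_H$. Put $\chi=1-2e$. For $c_H<\chi^2c_X$, Appendix E shows that

$$\rho_{\rm var}=\max\Big\{4c_X,\ \frac{(\sqrt{c_X}-\chi\sqrt{c_H})^2}{e(1-e)}\Big\}.\tag{6}$$

The exact price found in that paper is $\max\{2c_X,(c_X-2c_H)/e\}$. For majority with $(c_X,c_H,e)=(10,1,0.1)$, Theorem 2 gives the following leading savings in the original fee units.

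| Error allowance | Without the hint | With the hint |
|---|---|---|
| $\log\log N\ll L\ll\sqrt N$ | $5N/L$ | $7.75\,N/L$ |
| $L\gg\sqrt N$, including $\delta=0$ | $7.98\sqrt N$ | $31.9\sqrt N$ |

The error allowance can also determine whether a hint is useful at all. At $e=0.1$, the hint improves the exact price when $c_H<0.4c_X$. In that range it improves the variance price only when $c_H<0.25c_X$.

## 8 Conclusion and future work

Statistical audits and exact certificates solve the same allocation problem at different temperatures. That problem gives the first-order limit of all adaptive evaluation on independent items, and it locates the point at which an error allowance stops helping.

Our results do not give the sharp constant at a fixed $\delta$, and the absolute constants are not tuned for small batches. We do not know whether the factor $\log(2N)$ in Theorem 1 is necessary. Second-order terms and efficiency under dependent response models also remain open.

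## References

A. N. Angelopoulos, J. Eisenstein, J. Berant, A. Agarwal and A. Fisch. Cost-optimal active AI model evaluation. arXiv:2506.07949, 2025.

Anonymous. The cost of exact batch decisions with partial evidence. Submission to ICLR, 2027.

S. Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*, 19, 1973.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.

H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 30, 1959.

T. Cover and J. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

K. Fan. Minimax theorems. *PNAS*, 39, 1953.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.*, 36, 1965.

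P. Grünwald, R. de Heide and W. Koolen. Safe testing. *J. R. Stat. Soc. B*, 86, 2024.

M. Hayashi. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inf. Theory*, 55, 2009.

B. Nakiboğlu. The sphere packing bound via Augustin's method. *IEEE Trans. Inf. Theory*, 65, 2019.

B. Plank and K. Schewior. Simple algorithms for stochastic score classification with small approximation ratios. *SIAM J. Discrete Math.*, 38, 2024.

S. Salloum and M. Breuer. An optimum testing algorithm for some symmetric coherent systems. *J. Math. Anal. Appl.*, 101, 1984.

C. Shannon, R. Gallager and E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. *Information and Control*, 10, 1967.

S. Shekhar and A. Ramdas. On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547, 2023.

S. Shekhar and A. Ramdas. Tighter confidence intervals under without replacement sampling via empirical rate functions. arXiv:2603.14423, 2026.

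I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Math.*, 82, 2010.

P. Stark. ALPHA: Audit that learns from previously hand-audited ballots. *Ann. Appl. Stat.*, 17, 2023.

I. Waudby-Smith and A. Ramdas. Confidence sequences for sampling without replacement. *NeurIPS*, 2020.

D. Zhou, J. Xie and Y. Liu. Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416, 2026.

T. Zrnic and E. Candès. Active statistical inference. *ICML*, 2024.

## Appendix contents

Appendix A treats stopped records and safe scores. Appendix B proves the adaptive converse used in both theorems. Appendix C proves Theorem 1 and Corollary 1. Appendix D proves Theorem 2. Appendix E computes the hint price.

In Appendices A–D, $\varepsilon\in(0,1/10]$ and

$$\tau'=\frac{\tau}{1-\varepsilon},\qquad b(\tau)=1+\frac{\tau'}{\varepsilon},\qquad\psi(y)=e^{-y}-1+y.$$

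We use the elementary inequality

$$y^2\le(2+y_+)\psi(y).\tag{7}$$

For $y\le0$ it follows from the power series. For $y\ge0$ it is equivalent to $e^{-y}\ge(2-y)/(2+y)$.

## A Stopped records and safe scores

### A.1 Products along adaptive records

The record $R$ contains the evaluator's seed, queries and responses. For a fixed seed, the batches that produce a record form the product set $\prod_g h_g$. Hence every positive product law $Q=\bigotimes_g q_g$ satisfies

$$Q(\cdot\mid R)=\bigotimes_g q_g(\cdot\mid h_g),\qquad Z_Q:=\frac{dQ}{dP}(R)=\prod_g\frac{q_g(h_g)}{\nu_g(h_g)}.\tag{8}$$

This also holds before the evaluator stops.

**Lemma A (Local moments multiply).** *Suppose $f_g(h,\omega)\ge0$ and $\mathbb E_\pi f_g\le z_g$ for every local policy. Then every evaluator satisfies $\mathbb E\prod_g f_g(h_g,\omega_g)\le\prod_g z_g$.*

*Proof.* Let $U_g(h)$ be the largest conditional expectation of $f_g$ over continuations from $h$. No query increases $U_g$ in conditional expectation. By (8), $\prod_gU_g$ is a supermartingale over the bounded number of queries. It starts at no more than $\prod_g z_g$. Stopping is an allowed continuation, so it ends at no less than $\mathbb E[\prod_g f_g\mid R]$. ∎

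### A.2 Duality and truncation

For a law $q$ on one item's patterns and $\tau>0$, put

$$\tilde q(h)=\sum_{\omega\in h}q(\omega)e^{-X(\omega)/\tau},\qquad s_q(h)=\tau\log\frac{\nu(h)}{\tilde q(h)}.$$

**Lemma B (Safe scores).** *Fix $\pi$ and $\tau>0$, and write $b=b(\tau)$.*

*(i) $B_\tau(\pi)=\max_q\mathbb E_\pi[X-s_q]$. For a maximizing $q$, the score $s_q$ is $\tau$-safe.*

*(ii) If $s$ is $\tau$-safe, then $s'=\max\{s,-\tau'\log(1/\varepsilon)\}$ is $\tau'$-safe. For $0<\beta\le\varepsilon/b$, the deficit $D=X-s'$ satisfies*

$$D\le b,\qquad\mathbb ED^2\le b\,\mathbb ED,\qquad\mathbb Ee^{-2\beta D}\le1-2\beta(1-\varepsilon)\mathbb ED.$$

*Proof.* (i) Let $q$ maximize $\sum_h p(h)\nu(h)\log\tilde q(h)$ on the simplex. Then $\tilde q(h)>0$ whenever $p(h)>0$. The derivative toward the point mass at $\omega$ is nonpositive, so

$$\sum_{h\ni\omega}p(h)\frac{\nu(h)}{\tilde q(h)}e^{-X(\omega)/\tau}\le1.$$

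This is (2) for $s_q$. Conversely, take any safe $s$ and any $q$ for which $s_q$ is finite on the reached histories. Then

$$\mathbb E_\pi e^{(s-s_q)/\tau}=\sum_\omega q(\omega)\,\mathbb E_\pi[e^{(s-X)/\tau}\mid\omega]\le1.$$

Jensen's inequality gives $\mathbb Es\le\mathbb Es_q$.

(ii) Put $u=e^{(s-X)/\tau}$. Then

$$e^{(s'-X)/\tau'}\le\max\{u^{1-\varepsilon},\varepsilon\}\le(1-\varepsilon)u+\varepsilon,$$

which proves safety. Let $y=D/\tau'$. Safety gives $\mathbb E\psi(y)\le\mathbb Ey$. Since $2+\log(1/\varepsilon)\le1/\varepsilon$, we have $2+y_+\le b/\tau'$. Together with (7), this proves the first two bounds.

For the third, put $\alpha=2\beta\tau'\le1$. We have $\psi(\alpha y)\le\alpha^2\psi(y)$ for $y\le0$, and $\psi(\alpha y)\le\alpha^2y^2/2$ for $y\ge0$. In both cases $\psi(\alpha y)\le\alpha^2b\,\psi(y)/(2\tau')$. Therefore

$$\mathbb E\psi(2\beta D)\le2\beta^2b\,\mathbb ED\le2\beta\varepsilon\,\mathbb ED.\qquad∎$$

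At $\tau=0$ we always use $s'=l(h)$. The first two bounds in (ii) then hold with $b=1$.

## B The converse for adaptive evaluators

### B.1 One alternative against every policy

Call a function $\varphi_g$ of item $g$'s history a *$(\tau,\beta)$-charge* if $\beta\varphi_g\le1/2$ and

$$\mathbb E_\pi[\varphi_g+2\beta\varphi_g^2]\le(1-\varepsilon)B_{g,\tau'}(\pi)\qquad\text{for every }\pi.\tag{9}$$

A charge is an observable quantity whose mean lies below the exposure. We will build charges from fees in Appendix C and from savings in Appendix D.

**Lemma C (A common alternative).** *Let $\tau>0$ and $0<\beta\le\varepsilon/b(\tau)$. Given $(\tau,\beta)$-charges $\varphi_g$, there are positive laws $q_g$ such that every evaluator satisfies*

$$\mathbb E\exp\Big(\beta\sum_g\big[\varphi_g(h_g)-X_g+s_{q_g}(h_g)\big]\Big)\le2.$$

*Proof.* Fix an item and set $J_\pi(q)=\mathbb E_\pi e^{\beta(\varphi-X+s_q)}$. This is linear in $\pi$. It is convex in $q$, because $e^{\beta s_q}$ is a negative power of a linear function of $q$.

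Given $\pi$, take $q$ from Lemma B(i), and truncate $s_q$ as in B(ii). Then $X-s_q\ge D$ and $\mathbb ED\ge B_{\tau'}(\pi)$. Using $e^x\le1+x+x^2$ for $x\le1$,

$$J_\pi(q)\le\tfrac12\mathbb Ee^{2\beta\varphi}+\tfrac12\mathbb Ee^{-2\beta D}\le1+\beta\,\mathbb E[\varphi+2\beta\varphi^2]-\beta(1-\varepsilon)\mathbb ED\le1.$$

By continuity, the infimum of $J_\pi$ over positive $q$ is also at most one.

Consider the vectors that dominate $(J_\pi(q))_{\pi\text{ deterministic}}$ for some positive $q$. They form a convex set. Suppose none has all coordinates below $2^{1/N}$. A separating hyperplane then gives a mixture $\pi$ with $J_\pi(q)\ge2^{1/N}$ for every positive $q$, a contradiction. Thus one positive $q$ has $J_\pi(q)\le2^{1/N}$ for all $\pi$. Apply Lemma A. ∎

### B.2 A reverse Chernoff bound

**Lemma D (Reaching a lower total).** *Let $\mu$ be a product law on batches. Let $\kappa$ satisfy $H=\mathrm{KL}(\kappa\|\mu)<\infty$. For every $u>0$,*

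$$\mu\big(K\le\mathbb E_\kappa K+u+20\big)\ge\tfrac14\exp\big(-(1+1/u)H-3\sqrt H\big).$$

*Proof.* Let $\mu_\theta\propto e^{-\theta K}\mu$. Write $M(\theta)$ and $V(\theta)$ for the mean and variance of $K$ under this product law. Choose the least $\theta\ge0$ with $M(\theta)\le\mathbb E_\kappa K+u$. It exists because $M$ decreases to the smallest supported total.

Put $H_\theta=\mathrm{KL}(\mu_\theta\|\mu)$. Expanding $\mathrm{KL}(\kappa\|\mu_\theta)\ge0$ gives $H_\theta\le H-\theta u$. This also holds when $\theta=0$.

Contributions lie in $[0,1]$, so their absolute third central moments sum to at most $V$. In particular, $|V'|\le V$. Therefore

$$H_\theta=\int_0^\theta tV(t)\,dt\ge V(\theta)\int_0^\theta te^{t-\theta}\,dt=V(\theta)\psi(\theta).$$

From now on write $M=M(\theta)$ and $V=V(\theta)$. By (7),

$$2\theta\sqrt V\le2\sqrt{(2+\theta)H}\le3\sqrt H+\theta u+H/u.$$

The event $I=\{M-2\sqrt V\le K\le M+20\}$ has $\mu_\theta$-probability at least $1/4$. For $V\le100$, this follows from Chebyshev's inequality. For $V>100$, the Berry–Esseen theorem, whose constant is below one (Shevtsova, 2010), bounds the distribution-function error by $V^{-1/2}$. Thus $\mu_\theta(I)\ge0.477-0.2$.

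On $I$, we have $d\mu/d\mu_\theta=e^{-H_\theta+\theta(K-M)}\ge e^{-H_\theta-2\theta\sqrt V}$. Combining the bounds proves the lemma. ∎

### B.3 Combining the temperatures

**Proposition 1 (Charges force a gap).** *Let $\varepsilon=1/m$ for an integer $m\ge10$. Let $L<\infty$ and $L,w\ge4/\varepsilon^2$. Put $\tau_i=i\varepsilon w/L$ for $1\le i\le m$, and suppose*

$$0<\beta\le\frac{\varepsilon}{1+2w/(\varepsilon L)}.$$

*Let each $\varphi_{g,i}$ be a $(\tau_i,\beta)$-charge. For an absolute constant $A_0$, every $\delta$-sound evaluator satisfies*

$$\Pr\Big(\min_{i\le m}\Big[\sum_g\varphi_{g,i}(h_g)+\tau_iL\Big]\ge w,\ \ K-Y<(1-9\varepsilon)w\Big)\le A_0\varepsilon^{-3}\log(2N)\,e^{-\beta\varepsilon w}.$$

*Proof.* **A small family of alternatives.** Take $q_{g,i}$ from Lemma C at temperature $\tau_i$, and let $T_i=\sum_g s_{q_{g,i}}(h_g)$ at that temperature. Set $q_{g,m+1}=\nu_g$ and $Q_i=\bigotimes_g q_{g,i}$. Define

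$$\mathcal T=\{0\}\cup\big\{(1-\varepsilon)^j:0\le j\le\lceil\varepsilon^{-1}\log(3N/\varepsilon)\rceil\big\}.$$

Let $\mathcal Q$ consist of the laws $\bigotimes_g(tq_{g,i}+(1-t)q_{g,i+1})$ for $i\le m$ and $t\in\mathcal T$. It contains every $Q_i$ and has size $O(\varepsilon^{-3}\log(2N))$.

Write $K'$ for the total of a hypothetical batch, reserving $K$ for the realized total. Consider four conditions:

1. $Z_Q\le e^{\varepsilon L}$ for all $Q\in\mathcal Q$.
2. $Z_Q\,Q(K'<Y\mid R)\le e^{-(1-\varepsilon)L}$ for all $Q\in\mathcal Q$.
3. $K-T_i\ge\sum_g\varphi_{g,i}-\varepsilon w$ for all $i\le m$.
4. The posterior $P(\cdot\mid R)$ gives $\{K'\le K\}$ mass at least $e^{-\varepsilon L}$.

The quantity in 1 has mean one. The quantity in 2 has mean at most $\delta$, by (1) averaged over $Q$. By Markov's inequality, each fails with probability at most $e^{-\varepsilon L}$ per law. Lemma C bounds the failure probability of 3 by $2me^{-\beta\varepsilon w}$. Condition 4 fails with probability at most $e^{-\varepsilon L}$, since $K$ is a draw from that posterior.

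Because $\beta w\le L$, these probabilities sum to at most the stated bound. Fix an outcome satisfying 1–4 on which the minimum in the proposition is at least $w$. We show that $K-Y\ge(1-9\varepsilon)w$.

**Likelihood cost and shift.** For a product law $\kappa$ supported on $\prod_g h_g$, define

$$r(\kappa,Q)=\mathrm{KL}\big(\kappa\|Q(\cdot\mid R)\big)-\log Z_Q=\sum_g\sum_{\omega\in h_g}\kappa_g(\omega)\log\frac{\kappa_g(\omega)\nu_g(h_g)}{q_g(\omega)},$$

and $d(\kappa)=K-\mathbb E_\kappa K'$. The cost $r$ is jointly convex in the factors $(\kappa_g,q_g)$. The shift $d$ is affine in them.

For $i\le m$, let $\kappa_i$ have factors proportional to $q_{g,i}e^{-X_g/\tau_i}$ on $h_g$. Substitution gives

$$d(\kappa_i)-\tau_i\,r(\kappa_i,Q_i)=K-T_i\ge(1-\varepsilon)w-\tau_iL.$$

Put $x_i=r(\kappa_i,Q_i)/L$ and $y_i=d(\kappa_i)/w$. Using condition 1 as well, we obtain

$$x_i\ge-\varepsilon,\qquad y_i\ge1-\varepsilon+i\varepsilon(x_i-1).\tag{10}$$

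Since $y_i\le N/w$, this also gives $x_i\le1+N$.

Let $\kappa_{m+1}$ be the product of the marginals of $P(\cdot\mid R,\,K'\le K)$. Passing to the product of marginals preserves the mean total. It cannot increase relative entropy to a product law. Condition 4 therefore gives $0\le x_{m+1}\le\varepsilon$ and $y_{m+1}\ge0$. Hence (10) holds for $i=m+1$ too.

**Mixing adjacent alternatives.** We claim that some $Q\in\mathcal Q$ and product law $\kappa$ satisfy

$$r(\kappa,Q)\le(1-4\varepsilon)L,\qquad d(\kappa)\ge(1-8\varepsilon)w.\tag{11}$$

If $x_1\le1-4\varepsilon$, use $(\kappa_1,Q_1)$, since (10) gives $y_1\ge1-3\varepsilon$.

Otherwise choose $i\le m$ with $x_i>1-4\varepsilon\ge x_{i+1}$. Let $t^*\in[0,1)$ solve $t^*x_i+(1-t^*)x_{i+1}=1-4\varepsilon$. Round it down to $t\in\mathcal T$, and put $x=tx_i+(1-t)x_{i+1}$.

The rounding lowers $x$ by $(t^*-t)(x_i-x_{i+1})$, which is at most $\varepsilon$. Indeed, if $t>0$, then $t^*-t\le\varepsilon t^*$ and $t^*(x_i-x_{i+1})\le1$. If $t=0$, then $t^*\le\varepsilon/(3N)$ and $x_i-x_{i+1}\le3N$. Thus $1-5\varepsilon\le x\le1-4\varepsilon$.

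Mix both the $q$ factors and the $\kappa$ factors with weights $t$ and $1-t$. Convexity gives $r\le xL$. By (10),

$$d/w\ge1-\varepsilon+i\varepsilon(x-1)+(1-t)\varepsilon(x_{i+1}-1)\ge1-8\varepsilon.$$

This proves (11).

**Using soundness.** By condition 1, $H=r(\kappa,Q)+\log Z_Q\le L$. Apply Lemma D to $Q(\cdot\mid R)$ with $u=1/\varepsilon$. For $z=\mathbb E_\kappa K'+1/\varepsilon+20$,

$$Z_Q\,Q(K'\le z\mid R)\ge\tfrac14e^{-(1-3\varepsilon)L-3\sqrt L}>e^{-(1-\varepsilon)L}.$$

The last step uses $L\ge4/\varepsilon^2$. Condition 2 now forces $Y\le z$. Finally, $1/\varepsilon+20\le\varepsilon w$, so $K-Y\ge(1-9\varepsilon)w$. ∎

## C The optimal gap

We prove Theorem 1 with an internal accuracy $\varepsilon=1/m$ and losses of at most $13\varepsilon$. For a requested accuracy $\varepsilon_1$, take $m=\lceil14/\varepsilon_1\rceil$. We may assume $\varepsilon^5\Lambda\ge1$, since otherwise $\xi\ge1$ for large enough $A$. Under this assumption,

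$$\varepsilon^{-3}e^{-\varepsilon^4\Lambda/8}=O\big(e^{-\varepsilon^5\Lambda/16}\big),$$

so the failure probabilities below have the required form.

### C.1 Proof of Theorem 1(a)

Choose a temperature, policies and safe scores with value at most $(1+\varepsilon)W$ in (4). Truncate the scores by Lemma B, and report $Y=\sum_g s'_g-\tau'L$. This is $\delta$-sound.

The gap $\sum_gD_g+\tau'L$ has mean at most $(1+3\varepsilon)W$. Also $D_g\le b$, $\sum_g\mathbb ED_g^2\le2bW$ and $b\le3W/(\varepsilon\Lambda)$.

For independent variables bounded above by $b$, Bernstein's inequality bounds an upward deviation $t$ by

$$\exp\Big(-\frac{t^2}{2\sum_g\mathbb ED_g^2+2bt/3}\Big)$$

(Boucheron et al., 2013). The gap therefore exceeds $(1+4\varepsilon)W$ with probability at most $e^{-\varepsilon^3\Lambda/15}$. By the same inequality, the fee exceeds $(1+\varepsilon)C$ with probability at most $e^{-\varepsilon^2C/3}$. ∎

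### C.2 Proof of Theorem 1(b)

First let $L<\infty$. Put

$$C_0=(1-\varepsilon)C,\qquad w=(1-4\varepsilon)W,\qquad\beta=\frac{\varepsilon^3\Lambda}{4W}.$$

These satisfy the numerical conditions of Proposition 1. Fix one of its temperatures $\tau=\tau_i$. Any policies with total expected fee $\bar c$ satisfy

$$\sum_gB_{g,\tau'}(\pi_g)+\frac{W}{\varepsilon C}(\bar c-C_0)_+\ge W-\tau'L.$$

For $\bar c\le C$ this follows from (4). For $\bar c>C$ the second term is at least $W$.

The left side is the maximum over $\eta\in[0,W/(\varepsilon C)]$ of $\sum_gB_{g,\tau'}+\eta(\bar c-C_0)$. This expression is convex in the policies and affine in $\eta$ on a compact interval. The infimum and maximum can therefore be exchanged (Fan, 1953). For one such $\eta$,

$$\sum_g u_g\ge\eta C_0+W-\tau'L,\qquad u_g:=\inf_\pi\big[B_{g,\tau'}(\pi)+\eta\,\mathbb E_\pi c_g\big].$$

Stopping immediately shows that $u_g\in[0,1]$. Define

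$$\varphi_g(h)=(1-\varepsilon)\big[(1-\varepsilon^2)u_g-(1+\varepsilon^2)\eta c_g(h)\big].$$

Then $\varphi_g\le1$ and $\varphi_g^2\le(1-\varepsilon)(u_g+2\eta^2c_g)$. Since $2\beta\le\varepsilon^2$ and $4\beta\eta\le\varepsilon^2$,

$$\varphi_g+2\beta\varphi_g^2\le(1-\varepsilon)(u_g-\eta c_g).$$

The definition of $u_g$ now gives (9). On the event $\mathrm{Fee}\le C_0$,

$$\sum_g\varphi_g\ge(1-\varepsilon)\big[(1-\varepsilon^2)(W-\tau'L)-2\varepsilon^2\eta C_0\big]\ge w-\tau L.$$

This construction works for every $i$. Proposition 1 yields

$$\Pr\big(\mathrm{Fee}\le C_0,\ K-Y<(1-13\varepsilon)W\big)\le A_0\varepsilon^{-3}\log(2N)e^{-\varepsilon^4\Lambda/8}.$$

For $\delta=0$, take $q=\nu$ in Lemma B. Since $s_\nu(h)\le l(h)+\tau\log(1/\min\nu)$,

$$B_{g,\tau}\ge B_{g,0}-\tau\log(1/\min\nu_g).$$

Thus (4) equals its zero-error value whenever $L\ge\sum_g\log(1/\min\nu_g)$. An exact evaluator is sound at every finite $L$. Apply the finite case with such an $L\ge C$. ∎

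### C.3 Proof of Corollary 1

An independent sample of size $N$ from $\nu_N$ has frequencies exactly $\nu_N$ with probability at least $(N+1)^{-|\Omega|}$ (Cover and Thomas, 2006). Conditioned on this event, it is a uniform shuffle of the batch. The converse follows because $(N+1)^{|\Omega|}\xi\to0$.

For attainment, take $\varepsilon=(\log N)^{-1/4}$ and reveal $\lceil\varepsilon C\rceil$ items sampled with replacement. With probability $1-o(1)$, their add-one frequency estimate $\hat\nu$ is within a factor $1\pm\varepsilon$ of $\nu_N$.

Solve (4) for $\hat\nu$ at budget $(1+\varepsilon)C$, to relative accuracy $\varepsilon$. By convexity, all items may use the same policy and score. Fees and deficits have nonnegative conditional means for each pattern. Changing between the two laws therefore changes their expectations by factors $1+O(\varepsilon)$.

Run this policy with fresh coins on every item, simulating it on those already revealed. Soundness holds conditional on the pilot. On the fixed batch, the sums of first and second moments equal those under $\nu_N$. The argument of C.1 applies, and $\varepsilon^3\Lambda\to\infty$. ∎

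## D Critical decisions

Constants in this appendix may depend on the fixed interface and law. We omit the sign on $\rho$ and $F$ when a statement holds on both sides.

### D.1 The price curve

Put $f(x)=\sup_{\tau\ge0}\rho(\tau)(x-\tau)$. Then $F(x)=Lf(x/L)$ for finite $L$, and $F(x)=\rho(0)x$ for $L=\infty$. Let $U_\pi$ be the probability that $\pi$ leaves $X$ undetermined.

**Lemma E (Prices).**

*(i) $\rho(\tau)=\Theta(1+\tau)$ and $U_\pi=O(\rho(\tau)B_\tau(\pi))$, uniformly in $\tau$ and $\pi$.*

*(ii) $\rho(\tau)\to\rho(0)$ as $\tau\to0$, and $\rho(\tau)/\tau\to2\rho_{\rm var}$ as $\tau\to\infty$.*

*(iii) For each $\varepsilon_0>0$ there is $g_0>0$ with the following property. For every $x>0$, some $\tau<x$ and $\pi$ satisfy $G_\pi\ge g_0$ and $G_\pi(x-\tau)/B_\tau(\pi)\ge(1-\varepsilon_0)f(x)$.*

*Proof.* (i) Taking $q=\nu$ in Lemma B gives

$$B_\tau(\pi)\ge\mathbb E_\pi\big[\mathbb E(X\mid h)+\tau\log\mathbb E(e^{-X/\tau}\mid h)\big].\tag{12}$$

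The bracket vanishes when $X$ is determined. At each of the finitely many other histories, it extends to a positive continuous function on $[0,\infty)$. It is asymptotic to $\mathrm{Var}(X\mid h)/(2\tau)$. Hence $U_\pi=O((1+\tau)B_\tau)$. Completion costs at most one, so $G_\pi\le U_\pi$ and $\rho(\tau)=O(1+\tau)$.

For the reverse bound, evaluate optimally with probability $1/2$, and otherwise stop immediately. The gain is $v/2$. The score $2X\mathbf 1\{\text{evaluated}\}-1/(2\tau)$ is safe because $\cosh(X/\tau)\le e^{1/(2\tau^2)}$. Thus $B_\tau\le\min\{1,1/(2\tau)\}$.

(ii) By (12), $B_\tau\ge B_0-O(\tau)U_\pi\ge(1-O(\tau))B_0$. This proves the first limit.

For the lower bound at infinity, take $\pi$ with $G_\pi>0$ and an unbiased score $s$. With probability $\alpha>0$, reveal the pattern instead and score $X$. Let $V(\omega)$ be the conditional variance of the resulting score. Subtract $V(\omega)/(2\alpha\tau)$ on the revealing branch.

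A Taylor expansion now makes the left side of (2) equal to $1+O(\tau^{-3})$. Subtracting a further $O(\tau^{-2})$ everywhere restores safety. This fixed mixture has gain at least $(1-\alpha)G_\pi-\alpha$ and exposure at most

$$\mathbb E_\pi(s-X)^2/(2\tau)+O(\tau^{-2}).\tag{13}$$

Letting $\tau\to\infty$ and then $\alpha\to0$ gives $\liminf\rho(\tau)/\tau\ge2\rho_{\rm var}$.

For the upper bound, fix $\varepsilon$. Take a policy with gain $G>0$ and a safe score with mean deficit $B$, such that $G/B\ge(1-\varepsilon)\rho(\tau)$. By (i), $B=O(G/\tau)$. Put

$$D=X-s,\qquad s^\circ=\max\{s,-\varepsilon\tau\},\qquad D^\circ=X-s^\circ.$$

If $D^\circ\ne D$, then $D>D^\circ\ge\varepsilon\tau$. Safety gives $\tau\,\mathbb E[\psi(D/\tau)\mid\omega]\le\mathbb E[D\mid\omega]$. By (7),

$$\mathbb E(D^\circ)^2\le(2+\varepsilon+1/\tau)\tau B,\qquad0\le D-D^\circ\le(3\tau/\varepsilon)\psi(D/\tau).$$

The bias $j(\omega)=\mathbb E[D^\circ\mid\omega]$ therefore satisfies $|j(\omega)|\le3B/(\varepsilon\min\nu)$.

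With probability $\alpha=\varepsilon G$, reveal the pattern and score $X+(1-\alpha)j(\omega)/\alpha$. Otherwise use the original policy with score $s^\circ$. The new score is unbiased, and the gain is at least $(1-2\varepsilon)G$. Its mean squared error is at most

$$(2+\varepsilon+1/\tau)\tau B+O\big(B^2/(\varepsilon^3G)\big)=(2+\varepsilon+o(1))\tau B.$$

Letting $\tau\to\infty$ and then $\varepsilon\to0$ gives $\limsup\rho(\tau)/\tau\le2\rho_{\rm var}$.

(iii) Parts (i) and (ii) imply

$$f(x)=\Theta(x+x^2),\qquad f(x)\sim\rho(0)x\ \ (x\to0),\qquad f(x)\sim\tfrac12\rho_{\rm var}x^2\ \ (x\to\infty).\tag{14}$$

For small $x$, use $\tau=0$ and one nearly optimal policy. For large $x$, use $\tau=x/2$ and one fixed mixture from (13). On the remaining compact interval, $f$ is continuous and positive. A sufficiently good pair $(\tau,\pi)$ at one point works in a neighborhood, so finitely many pairs suffice. Let $g_0$ be the least gain among all these policies. ∎

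Only $\tau\le x/L$ matters in $F(x)$. Thus

$$F(x)=\Theta(x+x^2/L),\qquad|F(x)-F(y)|=O\big(|x-y|\,(1+(x+y)/L)\big).\tag{15}$$

Since $v>0$, the contribution $X$ is not constant. Hence $\mathbb E|K-k|=\Theta(\sqrt N)$ and $\mathbb E(K-k)^2=\Theta(N)$. Equations (14) and (15) give the order of $S_N$ and both limits in (5).

Also, $F(x)\ge\rho(0)x$ always, and $F(x)\ge2\rho(0)x$ when $x/L$ exceeds a constant. Suppose $L=O(\sqrt N)$ along a subsequence. The central limit theorem then keeps $S_N$ a fixed factor above its zero-error value. It remains to identify $S_N$ with the optimal saving.

### D.2 No evaluator saves more

We may assume $L<\infty$. An exact evaluator is also correct at $L=N$, and (5) gives the same asymptotic value there.

Let $v(h)$ be the optimal expected completion fee from $h$. The *excess* of a query at $h$ is its fee, plus the expected next value of $v$, minus $v(h)$. Excesses are nonnegative. Let $\gamma(h)$ be $v(h)$ minus the sum of the excesses along $h$. Telescoping with (8) gives the fee identity of Anonymous (2027):

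$$\mathbb E_\pi\gamma=G_\pi,\qquad\mathbb E\sum_g\gamma(h_g)=Nv-\mathbb E\,\mathrm{Fee}.$$

The function $\gamma$ is bounded, and $\mathbb E_\pi|\gamma|\le2\mathbb E_\pi v(h)-G_\pi\le2U_\pi-G_\pi$.

Fix $\varepsilon=1/m\le1/20$ and $w\ge N^{1/4}$. At a temperature $\tau=\tau_i$ of Proposition 1, put

$$\rho=\rho(\tau'),\qquad B=B_{\tau'}(\pi),\qquad\varphi=(1-2\varepsilon)\gamma/\rho.$$

By Lemma E(i), there are constants $A_1,A_2$ such that

$$\mathbb E_\pi[\varphi+2\beta\varphi^2]\le\Big(1-2\varepsilon-\frac{A_1\beta}{\rho}\Big)\frac{G_\pi}{\rho}+A_2\beta B.$$

Take $\beta$ to be a sufficiently small constant times $\varepsilon/(1+2w/(\varepsilon L))$. The coefficient in parentheses is then nonnegative. Since $G_\pi\le\rho B$, the right side is at most $(1-\varepsilon)B$. Also $\beta\varphi\le1/2$, so $\varphi$ is a charge.

If $(1-2\varepsilon)\sum_g\gamma(h_g)\ge F(w/(1-\varepsilon))$, the definition of $F$ gives, for every $i$,

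$$\sum_g\varphi_{g,i}\ge\frac{w-\tau_iL}{1-\varepsilon}\ge w-\tau_iL.$$

A $\delta$-correct evaluator gives two sound bounds. The first bounds $K$ by reporting $k$ on acceptance and zero otherwise. The second bounds $N-K$ by reporting $N-k$ on rejection and zero otherwise.

Apply Proposition 1 to both, for all $w=N^{1/4}(1+\varepsilon)^j\le20N$ with $j\ge0$. Including a wrong decision, the exceptional events have total probability

$$p_N\le\delta+O_\varepsilon(\log^2N)\exp\big(-\Omega_\varepsilon(\min\{L,N^{1/4}\})\big).$$

Outside them, take the least grid value with $|K-k|<(1-9\varepsilon)w$. The proposition and (15) give, on the decided side,

$$\sum_g\gamma(h_g)\le(1+O(\varepsilon))F_\pm(|K-k|)+O\big(F_\pm(N^{1/4})\big).$$

Here $F_\pm(N^{1/4})=o(S_N)$. Since $L/\log\log N\to\infty$, we also have $Np_N=o(\sqrt N+N/L)$. Taking expectations and then letting $\varepsilon\to0$ proves

$$Nv-C_N^*(\delta)\le(1+o(1))S_N.$$

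### D.3 Attainment without the law

Set $\varepsilon=\min\{L,N^{1/3}\}^{-1/10}$ and $n=\lceil\varepsilon^6N\rceil$. If $\varepsilon>1/10$, evaluate everything. Otherwise use the following procedure.

**Procedure 1.**

1. Reveal $\lceil N^{1/3}\rceil$ items, and let $\hat\nu$ be their add-one frequency estimate. Hats denote quantities computed under $\hat\nu$. Choose a deterministic full-evaluation routine that is optimal for $\hat\nu$.
2. Use this routine until $n$ items remain untouched. Let $M$ be $N$ times the mean known contribution, and put $x=|M-k|$. If $x\notin[\varepsilon\sqrt N,\sqrt N/\varepsilon]$, finish with the routine. We describe the case $M>k$. For $M<k$, use $1-X$ and $N-k$, and reject in place of accepting.
3. Choose $\pi$, $\tau$ and an integer $0\le z\le n$ to maximize $z\hat G_\pi$, up to an additive one, subject to
$$\hat G_\pi\ge\varepsilon,\qquad z\hat B_\tau(\pi)+\tau L\le(1-3\varepsilon)x.$$
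If no choice is feasible, finish with the routine.
4. Run $\pi$ independently on $z$ untouched items, and evaluate the others with the routine. Truncate the score attaining $\hat B_\tau(\pi)$ by Lemma B. Let $Y$ be the sum of these $z$ scores and all other contributions, minus $\tau'L$.
5. Accept if $Y>k$. Otherwise complete every item and answer exactly.

**Correctness.** Condition on the batch and steps 1–3. The scores are safe and use independent coins, so $\Pr(Y>K)\le\delta$. A wrong answer requires $Y>K$.

**The pilot.** Except with probability $O(e^{-\Omega(N^{1/12})})$, we have $\hat\nu/\nu\in1\pm N^{-1/8}$. On this event, for large $N$, the chosen routine is optimal for $\nu$, because there are finitely many routines. Uniformly in $\pi$ and $\tau$,

$$\hat G_\pi=G_\pi+o(\varepsilon^3),\qquad\hat B_\tau(\pi)=(1+o(\varepsilon^3))B_\tau(\pi).$$

The second estimate holds for the mean deficit of every safe score, since its conditional deficits are nonnegative. The pilot fee and the exceptional event contribute $o(\sqrt N)$ to the expected cost.

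**The completion fee.** Condition on steps 1–3 and a good pilot. The gap $K-Y$ has mean at most $(1-2\varepsilon)x$. By Lemma B, its variance is at most $x(1+x/(\varepsilon L))$. It exceeds its mean by $\varepsilon x$ with probability at most

$$\frac1{\varepsilon^2x}+\frac1{\varepsilon^3L}=O(\varepsilon^7).$$

The difference $M-K$ has conditional variance at most $n$. Its conditional mean is $(n/N)(M-N\mathbb EX)=O(\varepsilon^5\sqrt N)$. Since $\varepsilon x\ge\varepsilon^2\sqrt N$, it reaches $\varepsilon x$ with probability $O(\varepsilon^2)$.

If neither deviation occurs, then $Y>k$. Completion costs at most $z$. The conditional expected saving on the last $n$ items is therefore at least

$$z\big(G_\pi-O(\varepsilon^2)\big)\ge(1-O(\varepsilon))z\hat G_\pi.$$

**The selected design.** Fix $\varepsilon_0>0$. Take $(\tau,\pi)$ from Lemma E(iii) at $(1-3\varepsilon)x/L$. For $L=\infty$, take $\tau=0$ and a fixed nearly optimal policy. Put

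$$z=\Big\lfloor\frac{(1-3\varepsilon)x-\tau L}{\hat B_\tau(\pi)}\Big\rfloor.$$

By (15), $z=O(F(x)/g_0)=O(\varepsilon^8N/g_0)$. For large $N$, this choice has $z\le n$ and $\hat G_\pi\ge\varepsilon$. Step 3 therefore attains value at least $(1-\varepsilon_0-o(1))F(x)-2$.

Finally, $\mathbb E(M-K)^2=O(n)=o(N)$ and $\mathbb E(M-k)^4=O(N^2)$. By (15), discarding $x\notin[\varepsilon\sqrt N,\sqrt N/\varepsilon]$ and replacing $M$ by $K$ each change the expected value by $o(S_N)$. The expected saving is at least $(1-\varepsilon_0-o(1))S_N$. The procedure does not depend on $\varepsilon_0$, so Theorem 2 follows. ∎

## E The variance price of a hint

Let $H$ be the hint, $\sigma^2=e(1-e)$ and $U=H-\mathbb E[H\mid X]$. Then $\mathbb EU^2=\mathrm{Var}(X\mid H)=\sigma^2$. Write $\rho^*$ for the right side of (6), and put $t=\sqrt{c_H/\rho^*}/\sigma$.

**Upper bound.** Every unbiased score satisfies

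$$\mathbb E(s-X)^2=\mathbb E(s-X+tU)^2-t^2\sigma^2\ge\Psi_\pi:=\mathbb E_\pi\mathrm{Var}(X-tU\mid h)-t^2\sigma^2.$$

Both $G_\pi$ and $\Psi_\pi$ are linear in $\pi$. The four nonadaptive policies have these values.

| Queries | $G_\pi$ | $\Psi_\pi$ |
|---|---|---|
| None | $c_X$ | $1/4$ |
| $X$ only | $0$ | $0$ |
| $H$ only | $c_X-c_H$ | $\sigma^2[(1+t\chi)^2-t^2]$ |
| Both | $-c_H$ | $-t^2\sigma^2$ |

Each satisfies $G_\pi\le\rho^*\Psi_\pi$. Every other deterministic policy buys its second query after just one of two equally likely responses. Its pair is the midpoint of two listed pairs. Hence $\rho_{\rm var}\le\rho^*$.

**Lower bound.** Skip the item with probability $\alpha$ and score $1/2$. Otherwise read $X$ and score $1/2+(X-1/2)/(1-\alpha)$. The ratio of gain to variance tends to $4c_X$ as $\alpha\to0$.

For the second term, buy the hint with probability $\alpha$. After buying it, stop with probability $a$ and score $1/2+\lambda(H-1/2)$. Otherwise read $X$ and score $X-a\lambda U/(1-a)$. The resulting bias depends only on $X$. Cancel it on the branch that reads $X$ without the hint, at variance cost $O(\alpha^2)$.

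The gain is $\alpha(ac_X-c_H)$. Minimizing over $\lambda$, the variance is

$$\alpha a\min_\lambda\Big[\frac{(1-\lambda\chi)^2}{4}+\frac{\lambda^2\sigma^2}{1-a}\Big]+O(\alpha^2)=\frac{\alpha a\sigma^2}{1-a\chi^2}+O(\alpha^2).$$

Taking $a=\sqrt{c_H/c_X}/\chi$ and letting $\alpha\to0$ gives the second term in (6). ∎
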